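# An FPTAS for a Class of Functions with Few Non-Convex Directions, and a Dichotomy for Non-Negative Quadratic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a fully polynomial time approximation scheme (FPTAS) for minimizing, over a polytope in the non-negative orthant, any non-negative monotone function that has polynomial growth ($f(\lambda x)\le\lambda^c f(x)$ for $\lambda\ge1$) and becomes convex once a constant number of given linear forms are fixed. The function may have full rank, and the forms may have arbitrary signs. In particular, quadratic programs with non-negative variables, non-negative objective coefficients and a fixed number of negative eigenvalues can be solved to within a factor $1+\epsilon$. Earlier schemes for a fixed number of negative eigenvalues measure the error against the range of the objective.

For quadratic forms this is the exact boundary. Assuming FPT $\ne$ W[1], a recursively enumerable class of non-negative symmetric matrices admits an FPTAS over all such polytopes if and only if its number of negative eigenvalues is bounded. For non-negative multilinear forms of fixed degree, the criterion is bounded rank.

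For monotone functions of polynomial growth and fixed rank, we give two more schemes. One works over paths, spanning trees and, with randomization, perfect matchings. The other works over strictly positive polytopes and uses only function values, without knowing the linear forms.

## 1 Introduction

Many non-convex objectives are non-convex in only a few directions, and a large part of global optimization is devoted to exploiting this (Konno, Thach, and Tuy 1997). We ask when such structure yields an FPTAS: an algorithm that finds a feasible point of value at most $1+\epsilon$ times the minimum, in time polynomial in the input size and $1/\epsilon$. There are two natural ways to count the directions.

**Definition 1.1** *The* fibers *of a matrix $A\in\mathbb R^{k\times n}$ are the sets $\{x\in\mathbb R^n_+ : Ax=y\}$. A function $f:\mathbb R^n_+\to\mathbb R_+$ has* rank *at most $k$ if it is constant on each fiber of some such $A$. It has* non-convex rank *at most $k$ if it is convex on each fiber of some such $A$.*

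For a quadratic form, the first number is the rank of its symmetric matrix, and the second is its number of negative eigenvalues. We study the problem

$$\min\ f(x)\qquad\text{s.t.}\quad x\in P, \tag{1}$$

where $P\subseteq\mathbb R^n_+$ is a non-empty polytope. It is NP-hard already for $f(x)=x_1x_2$ (Matsui 1996).

Mittal and Schulz (2013) gave an FPTAS for objectives $g(a_1^Tx,\dots,a_k^Tx)$, where $k$ is fixed, the linear forms are known and positive on $P$, and $g$ is monotone and of polynomial growth. They also showed that neither concavity nor low rank alone permits any approximation. This leaves open which structure an FPTAS actually requires. The following problems are outside the reach of their theorem.

1. **Non-negative quadratic programming:** Here $f(x)=x^TCx$, and $C$ is symmetric with non-negative entries. The matrix $C_{ij}=|i-j|^3$, for instance, has rank at least $n-2$ but at most two negative eigenvalues. For a fixed number of negative eigenvalues, Vavasis (1992) achieves error $\epsilon(\max_Pf-\min_Pf)$. This does not give an FPTAS, since the minimum may be zero or exponentially smaller than the maximum.

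2. **Low rank without a non-negative factorization:** The function $\sum_{i,j}(t_i-t_j)^2x_ix_j$ is monotone in $x$ and has rank at most three. In terms of the forms $y_l=\sum_it_i^lx_i$, however, it equals $2(y_0y_2-y_1^2)$. Knowing each $y_l$ to within a factor $1+\epsilon$ does not determine this value to within any factor.

3. **Low rank with unknown directions:** We can evaluate $f$ and are promised that its rank is small, but we are not told the linear forms.

We work in the following model.

- The polytope $P$ is rational and has a polynomial time separation oracle.
- At a rational point of $\mathbb R^n_+$, we can evaluate $f$ to additive error $\delta$ in time polynomial in the input size, the size of the point and $\log(1/\delta)$.
- We know an integer $L$, polynomial in the input size, that bounds the encoding length of each vertex of $P$, and of $A$ when $A$ is given. All non-zero vertex coordinates, and all non-zero values of $f$ on $\{0,1\}^n$, lie in $[2^{-L},2^L]$.

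The bound on the values of $f$ is automatic if $f$ can be computed exactly in polynomial time. Throughout, $k\ge1$ and $0<\epsilon\le1$.

**Our results:**

1. **An FPTAS for fixed non-convex rank:** Problem (1) has an FPTAS if $f$ is monotone, has polynomial growth, and is convex on the fibers of a given rational matrix with a fixed number of rows (Theorem 3.3). The theorem of Mittal and Schulz is the case in which every fiber is a single point. As a consequence, non-negative quadratic programming with a fixed number of negative eigenvalues has an FPTAS (Corollary 4.1).

2. **A dichotomy:** Assume FPT $\ne$ W[1]. A recursively enumerable class of non-negative symmetric rational matrices admits an FPTAS for (1) if and only if its number of negative eigenvalues is bounded (Theorem 6.1). For non-negative multilinear forms of fixed degree at least two, the same holds with bounded rank as the criterion (Corollary 6.2). As an example, for a fixed integer $p\ge1$ and points $u_i$ in fixed dimension, the objective $\sum_{i,j}\|u_i-u_j\|^px_ix_j$ admits an FPTAS exactly when $p\not\equiv1\pmod4$ (Corollary 4.2). Under the Exponential Time Hypothesis, the exponent $O(k)$ of our running time is optimal (Theorem 6.3).

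3. **Two more schemes for fixed rank:** Let $f$ be monotone, of polynomial growth and of fixed rank. If the forms are given, $f$ can be minimized by an FPTAS over paths and spanning trees, and by a randomized FPTAS over perfect matchings (Section 5.1). This covers the quadratic assignment problem with non-negative matrices of fixed rank. If the forms are unknown, there is still a deterministic FPTAS over every polytope in the open positive orthant (Theorem 5.3).

The main idea is to round the point $x$ instead of the values $Ax$. We construct a polynomial list of fibers such that every relevant $x$ can be moved exactly onto one of them by a small *relative* increase of its coordinates. Such a move barely changes $f$, however much cancellation occurs among the linear forms. On each listed fiber, what remains is a convex program.

**Related work:** Approximation schemes for products of linear functions and for low-rank quasi-concave objectives were given by Kern and Woeginger (2007), Kelner and Nikolova (2007), and Goyal and Ravi (2013). Mittal and Schulz (2013) removed quasi-concavity by using the approximate Pareto sets of Papadimitriou and Yannakakis (2000).

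Relative-error results for low-rank quadratic and bilinear problems have typically assumed that the factors are non-negative. Examples include bimatrix games (Kannan and Theobald 2010), binary quadratic programs (Elbassioni and Nguyen 2014), and bilinear assignment and its relatives (Ćustić et al. 2017; Lendl, Ćustić, and Punnen 2019). We need only the matrix itself to be non-negative.

Fixing the non-convex coordinates and solving a convex program is the approach of Vavasis (1992). Del Pia (2023, 2026) extends his range-based guarantee to a fixed number of integer variables, most recently for any fixed number of negative eigenvalues. Without a sign condition this guarantee cannot be made multiplicative, because one negative eigenvalue already excludes every approximation factor unless P = NP (Pardalos and Vavasis 1991; Mittal and Schulz 2013, Section 6). Hildebrand, Weismantel, and Zemmer (2016) obtain relative error for certain indefinite forms over integer points, but in fixed dimension. We know of no earlier FPTAS for the class in Corollary 4.1.

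Our rounding uses the classical maximum-volume basis, known in algorithms as a barycentric spanner (Awerbuch and Kleinberg 2008). Guessing a few vectors of an optimal solution in order to normalize the others also appears in Brown, Laddha, and Singh (2024). The clique gadget in Section 6 is adapted from Knauer, König, and Werner (2013), and the form of our dichotomy follows Grohe (2007).

Recovering low-rank functions from point queries has been studied with additive error, under smoothness and non-degeneracy assumptions (Cohen et al. 2012; Fornasier, Schnass, and Vybíral 2012) or on average over Gaussian inputs (Diakonikolas et al. 2024). Optimization over an arbitrary polytope needs a relative guarantee at every point.

## 2 Preliminaries on Rounding and Convex Minimization

We write $a_1,\dots,a_n$ for the *columns* of $A$, $e_j$ for the unit vectors, and $\mathbf 1$ for the all-ones vector. Inequalities between vectors are componentwise.

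**Lemma 2.1** *Every finite family $(v_j)_{j\in J}$ in $\mathbb R^k$ has a linearly independent subfamily $(v_b)_{b\in B}$ such that each $v_j$ equals $\sum_{b\in B}\alpha_{jb}v_b$ with all $|\alpha_{jb}|\le1$.*

*Proof.* Among the bases of the span that are contained in the family, take one whose parallelepiped has the largest volume. Replacing $v_b$ by $v_j$ multiplies this volume by $|\alpha_{jb}|$. If all the vectors are zero, take $B=\emptyset$. $\square$

Let $N$ be a positive integer and $0<m\le M$. Let $Y=Y(A,N,m,M)$ consist of all sums of $k$ vectors of the form

$$\frac{zs}{N}\,a_j,$$

where $1\le j\le n$, $z$ is an integer with $|z|\le2nN$, and $s$ is an integer power of two in $(m/2,M]$. Then

$$|Y|\le\big(n\,(4nN+1)\,(2+\log_2(M/m))\big)^k. \tag{2}$$

**Theorem 2.2** *Let $x\in\mathbb R^n_+$ have all its non-zero coordinates in $[m,M]$. Then there is a vector $u$ with $x\le u\le(1+1/N)x$ and $Au\in Y$.*

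*Proof.* Apply Lemma 2.1 to the vectors $x_ja_j$ with $x_j>0$. Summing their representations gives

$$Ax=\sum_{b\in B}t_ba_b,\qquad |t_b|\le nx_b,\qquad |B|\le k.$$

For $b\in B$, let $s_b$ be the power of two with $x_b/2<s_b\le x_b$, and put $z_b=\lceil Nt_b/s_b\rceil$. Since $|Nt_b/s_b|<2nN$, we have $|z_b|\le2nN$. Define

$$u=x+\sum_{b\in B}\Big(\frac{z_bs_b}{N}-t_b\Big)e_b.$$

The increase in coordinate $b$ lies in $[0,s_b/N)$, so it is at most $x_b/N$. Moreover, $Au=\sum_{b\in B}(z_bs_b/N)a_b$, which belongs to $Y$ after padding the sum with zero terms. $\square$

We use two standard facts about polytopes given by a separation oracle and a bound on the size of their vertices. First, linear programs over them can be solved in polynomial time, and a rational point of such a polytope in $\mathbb R^n$ can be written in polynomial time as a convex combination of at most $n+1$ vertices. The second fact is the following.

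**Theorem 2.3 (Grötschel, Lovász, and Schrijver (1988), Chapters 4 and 6)** *Let $Q$ be such a polytope, and let $h:Q\to[0,U]$ be convex and evaluable to any accuracy, where $U\ge1$. One can either determine that $Q$ is empty or find a rational $z\in Q$ with $h(z)\le\inf_Qh+\delta$, in oracle time polynomial in the size of $Q$ and $\log(U/\delta)$.*

To obtain this form, pass to the affine hull of $Q$ and compute a ball inside $Q$. The closure of $\{(z,t):z\in Q,\ h(z)\le t\le U+2\}$ is then a centered convex body with a weak membership oracle. Weakly minimize $t$ over it, and move the result slightly toward the center. This gives an interior point of the body, which satisfies $z\in Q$ and $h(z)\le t$ exactly.

## 3 The Approximation Scheme

We consider problem (1) for a function $f:\mathbb R^n_+\to\mathbb R_+$ with the following properties.

1. *Monotonicity:* $f(x)\le f(x')$ whenever $x\le x'$.
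2. *Polynomial growth:* for a known integer constant $c\ge1$, $f(\lambda x)\le\lambda^cf(x)$ for all $x$ and all $\lambda\ge1$.
3. *Few non-convex directions:* $f$ is convex on each fiber of a given matrix $A\in\mathbb Q^{k\times n}$.

Conditions 1 and 2 together say that

$$0\le x'\le\lambda x,\ \ \lambda\ge1\quad\Longrightarrow\quad f(x')\le\lambda^cf(x). \tag{3}$$

If $x^t\to x$, then $x\le(1+o(1))x^t$, so (3) makes $f$ lower semicontinuous. Hence the minimum in (1) is attained. We denote it by OPT.

### 3.1 Formulation of the FPTAS

Put $N=\lceil8c/\epsilon\rceil$ and $\eta=1/N$, and let

$$m=\frac{\eta\,2^{-L}}{2n+2},\qquad M=2^L,\qquad \mu=\frac{2^{-(c+1)L}}{(n+1)^c}.$$

An optimal point need not be a vertex, and its coordinates may be arbitrarily small. The first lemma removes such coordinates. The second handles the case OPT $=0$.

**Lemma 3.1** *For each $x\in P$ there is an $\bar x\in P$ with $\bar x\le(1+\eta)x$ whose non-zero coordinates lie in $[m,M]$.*

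*Proof.* Write $x$ as a convex combination of at most $n+1$ vertices. Delete the terms of weight less than $\eta/(2n+2)$, and rescale the other weights to sum to one. The deleted weight is at most $\eta/2$, so the scaling factor lies between $1$ and $1/(1-\eta/2)\le1+\eta$. Each non-zero coordinate of the new point receives at least $m$ from some remaining vertex. $\square$

**Lemma 3.2** *Either $\mathrm{OPT}=0$ or $\mathrm{OPT}\ge\mu$. Given a rational $x\in P$ with $f(x)<\mu$, one can find a vertex $v$ with $f(v)=0$ in polynomial time.*

*Proof.* Let $v$ be a vertex and $\chi$ the incidence vector of its support. Then $v\le2^L\chi$ and $\chi\le2^Lv$. By (3), either $f(v)=0$ or $f(v)\ge2^{-(c+1)L}$.

Now suppose that $x\in P$ and $f(x)<\mu$. In a representation of $x$ by at most $n+1$ vertices, the vertex $v$ of largest weight satisfies $v\le(n+1)x$. Thus $f(v)<2^{-(c+1)L}$, and so $f(v)=0$. $\square$

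**Theorem 3.3** *Suppose that $P\subseteq\mathbb R^n_+$ and that $f$ satisfies Conditions 1–3. In the model of Section 1, a point $x\in P$ with $f(x)\le(1+\epsilon)\mathrm{OPT}$ can be found in oracle time $(nL/\epsilon)^{O(k)}$. For fixed $k$ this is an FPTAS.*

*Proof.* For each $y\in Y(A,N,m,M)$, consider the following problem in the variables $(x,u)$:

$$\begin{aligned}\min\quad&f(u)\\ \text{s.t.}\quad&x\in P,\qquad x\le u\le(1+\eta)x,\qquad Au=y.\end{aligned}\tag{4}$$

Its feasible set is a polytope with a separation oracle and vertices of polynomial size. On this set the objective is convex by Condition 3, and is at most $2^{c(L+1)+L}$ by (3). By Theorem 2.3 we can solve (4) to additive error $\delta=\epsilon\mu/12$. Every feasible pair satisfies $x\in P$ and $f(x)\le f(u)$.

Let $x^*$ be optimal for (1). Take $\bar x$ from Lemma 3.1, and apply Theorem 2.2 to $\bar x$ to obtain $\bar u$. Then $y=A\bar u$ lies in $Y$, and $(\bar x,\bar u)$ is feasible for the corresponding problem (4). Since $\bar u\le(1+\eta)^2x^*$,

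$$f(\bar u)\le(1+\eta)^{2c}\,\mathrm{OPT}\le e^{\epsilon/4}\,\mathrm{OPT}\le(1+\epsilon/2)\,\mathrm{OPT}.$$

Evaluate $f$ to error $\delta$ at the $x$-part of each computed solution, and let $\hat x$ have the smallest estimate. Then

$$f(\hat x)\le(1+\epsilon/2)\,\mathrm{OPT}+3\delta=(1+\epsilon/2)\,\mathrm{OPT}+\epsilon\mu/4.$$

If OPT $\ge\mu$, then $\hat x$ is $(1+\epsilon)$-approximate, and its estimate exceeds $\mu/2$. If OPT $=0$, then $f(\hat x)\le\mu/4$, its estimate is below $\mu/2$, and Lemma 3.2 turns $\hat x$ into an optimal point. The running time follows from (2). $\square$

The coordinates in Theorem 3.3 may be replaced by any list of rational affine forms that are non-negative on $P$. Indeed, the image of $P$ under these forms again has a separation oracle, and a preimage can be found by linear programming. Taking $k$ positive forms and letting $A$ be the $k\times k$ identity matrix recovers the theorem of Mittal and Schulz (2013).

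### 3.2 Outline of the FPTAS

1. List the set $Y(A,N,m,M)$.
2. For each $y\in Y$, solve the convex program (4) to error $\epsilon\mu/12$. If it is feasible, keep the $x$-part of the solution.
3. Choose the kept point with the smallest estimated value. Return it if the estimate exceeds $\mu/2$. Otherwise, decompose it into vertices and return the vertex of largest weight.

The auxiliary vector $u$ is needed because $P$ may miss every fiber in the list, and $f$ need not be convex on any neighborhood of a fiber.

## 4 Applications of the Approximation Scheme

### 4.1 Non-Negative Quadratic Programming

Consider the problem

$$\min\ x^TCx+b^Tx+b_0\qquad\text{s.t.}\quad x\in P\subseteq\mathbb R^n_+, \tag{5}$$

where $C$ is symmetric and all entries of $C$, $b$ and $b_0$ are non-negative rationals.

**Corollary 4.1** *For fixed $k$, problem (5) has an FPTAS when $C$ has at most $k$ negative eigenvalues. If $P$ is given by explicit inequalities, this remains true when a fixed number of variables are required to be integral.*

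*Proof.* Conditions 1 and 2 hold with $c=2$. Symmetric Gaussian elimination gives, in polynomial time, a rational decomposition $C=\sum_i\gamma_iw_iw_i^T$ with linearly independent $w_i$ (see Del Pia 2023). By Sylvester's law of inertia, at most $k$ of the $\gamma_i$ are negative. Take the corresponding $w_i^T$ as the rows of $A$. On each fiber the negative terms are constant, so Condition 3 holds, and Theorem 3.3 applies.

With integer variables, apply Lemma 3.1 to the slice of $P$ in which these variables take their optimal values. The vertices of all such slices have polynomial size, so it suffices to enlarge $L$. Impose integrality on $x$, but not on $u$, in (4). After the constant terms are removed, (4) is a convex quadratic program with a fixed number of integer variables, which can be solved exactly in polynomial time (Del Pia 2025). The best resulting $x$ has value at most $(1+\eta)^4\,\mathrm{OPT}$. $\square$

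A bilinear form $x^TBy$ has exactly $\operatorname{rank}(B)$ negative eigenvalues. Thus bilinear programming over non-negative variables, with joint constraints allowed, has an FPTAS whenever $B$ is non-negative and of fixed rank.

### 4.2 Powers of Distances

Given points $u_1,\dots,u_n\in\mathbb Q^d$, consider

$$\min\ \sum_{i,j}\|u_i-u_j\|_2^p\,x_ix_j\qquad\text{s.t.}\quad x\in P\subseteq\mathbb R^n_+. \tag{6}$$

This asks for the least dispersed mass distribution on the points that meets the given linear constraints.

**Corollary 4.2** *Fix integers $d,p\ge1$. If $p\not\equiv1\pmod4$, then (6) has an FPTAS. If $p\equiv1\pmod4$, it has none unless FPT = W[1].*

*Proof.* Conditions 1 and 2 hold with $c=2$. For even $p$, the objective depends only on the moments $\sum_ix_i\pi(u_i)$, where $\pi$ ranges over the monomials of degree at most $p$. So it has fixed rank.

For odd $p$ we use the following classical fact (Micchelli 1986; Wendland 2005, Chapter 8). If the points are distinct, $h\ne0$, and $\sum_ih_i\pi(u_i)=0$ for all polynomials $\pi$ of degree at most $(p-1)/2$, then

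$$(-1)^{(p+1)/2}\sum_{i,j}\|u_i-u_j\|_2^p\,h_ih_j>0.$$

If points repeat, merging them gives the same inequality with $\ge$.

For $p\equiv3\pmod4$, it follows that the objective is convex once the moments of degree at most $(p-1)/2$ are fixed, and Theorem 3.3 applies. For $p\equiv1\pmod4$, it follows that the $n\times n$ matrix $(|i-j|^p)$ has at least $n-(p+1)/2$ negative eigenvalues, and Theorem 6.1 below applies. $\square$

### 4.3 Multiplicative Programming with Non-Linear Factors

**Corollary 4.3** *Fix $r$ and $k$. If each of $f_1,\dots,f_r$ satisfies the assumptions of Theorem 3.3, then minimizing $\prod_if_i$ over $P$ admits an FPTAS.*

*Proof.* First use Theorem 3.3 to find a zero of some $f_i$ in $P$, if there is one. Otherwise, all values of the $f_i$ on $P$ lie in $[\mu,2^{(c+1)L}]$. Cover this interval by a geometric grid of ratio $1+\epsilon$.

For each $r$-tuple $v$ of grid values, the function $\max_if_i/v_i$ satisfies Conditions 1–3, with the $r$ matrices stacked into one. Minimize it approximately. One of the tuples satisfies $f_i(x^*)\le v_i\le(1+\epsilon)f_i(x^*)$ for all $i$, where $x^*$ is optimal. For that tuple we obtain $x$ with $f_i(x)\le(1+\epsilon)^2f_i(x^*)$ for all $i$. Return the best point found, and rescale $\epsilon$. $\square$

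## 5 The Special Case of Low-Rank Functions

In this section $f$ satisfies Conditions 1 and 2 and is constant on the fibers of a matrix $A$ with $k$ rows. We assume nothing about the signs in $A$.

### 5.1 Combinatorial Optimization

Let $X\subseteq\{x\in\mathbb Z^n_+:\mathbf 1^Tx\le n\}$ be non-empty. In the *exact problem* for $X$, we are given $w\in\mathbb Z^n_+$ and an integer $W$. We must find $x\in X$ with $w^Tx=W$ or report that none exists. The next proof combines Lemma 2.1 with the reduction to exact problems of Papadimitriou and Yannakakis (2000).

**Theorem 5.1** *Let $f$ satisfy Conditions 1 and 2 and be constant on the fibers of a given $A\in\mathbb Q^{k\times n}$, with $k$ fixed. If the exact problem for $X$ has a pseudo-polynomial algorithm, then minimizing $f$ over $X$ admits an FPTAS. If that algorithm is randomized, so is the FPTAS.*

*Proof.* Let $x^*$ be optimal and $N=\lceil8c/\epsilon\rceil$. Apply Lemma 2.1 to the columns $a_j$ with $x_j^*>0$. We may assume that the resulting set $B$ is known, by trying all independent sets of at most $k$ columns.

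Let $E$ be the set of all $j$ for which $a_j=\sum_{b\in B}\alpha_{jb}a_b$ with all $|\alpha_{jb}|\le1$. It contains the support of $x^*$. For $j\in E$ and $b\in B$, put $w_{jb}=\lfloor nN(\alpha_{jb}+1)\rfloor$. The *signature* of $x\in X$ is the list

$$\sum_{j\notin E}x_j,\qquad\sum_jx_j,\qquad\sum_{j\in E}w_{jb}x_j\quad(b\in B).$$

Its entries are integers in $[0,2n^2N]$. Reading them as digits in base $2n^2N+1$ turns a prescribed signature into one exact problem with polynomially bounded weights. So we can find a member of $X$ for every signature that occurs.

Suppose that $x$ has the signature of $x^*$. Then $x$ is supported on $E$, and $Ax-Ax^*=\sum_{b\in B}\delta_ba_b$, where

$$\delta_b=\sum_{j\in E}\alpha_{jb}(x_j-x^*_j)=\sum_{j\in E}\Big(\alpha_{jb}+1-\frac{w_{jb}}{nN}\Big)(x_j-x^*_j).$$

The coefficients in the last sum lie in $[0,1/(nN))$, so $|\delta_b|\le1/N$. Put $u=x^*+\sum_b\delta_be_b$. Since $x_b^*\ge1$ for $b\in B$, we have $0\le u\le(1+1/N)x^*$. Also $Au=Ax$, and therefore

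$$f(x)=f(u)\le(1+1/N)^cf(x^*)\le(1+\epsilon/2)f(x^*).$$

By (3), the non-zero values of $f$ on $X$ are at least $2^{-L}$. Evaluating the candidates to error $\epsilon2^{-L}/4$ therefore suffices to select a $(1+\epsilon)$-approximate one. $\square$

**Corollary 5.2** *For a function as in Theorem 5.1, there is an FPTAS over $s$–$t$ paths and over spanning trees, and a randomized FPTAS over perfect matchings. This applies in particular to $f(x)=x^TCx+b^Tx$ with $b\ge0$ and $C$ non-negative of fixed rank.*

*Proof.* The exact problem is pseudo-polynomial for spanning trees (Barahona and Pulleyblank 1987), and with randomization for perfect matchings (Mulmuley, Vazirani, and Vazirani 1987). For paths, let $n$ be the number of edges, and let $X$ consist of the edge multiplicity vectors of $s$–$t$ walks of length at most $n$. Dynamic programming solves its exact problem, and deleting cycles from a walk does not increase $f$. Finally, the quadratic objective depends only on $(C+C^T)x$ and $b^Tx$. $\square$

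The quadratic assignment problem $\min_\pi\sum_{i,j}F_{ij}D_{\pi(i)\pi(j)}$ has cost matrix $F\otimes D$. It therefore has a randomized FPTAS whenever $F$ and $D$ are non-negative and of fixed rank.

### 5.2 Unknown Directions

We now let $A$ be an unknown real matrix.

**Theorem 5.3** *Let $f$ satisfy Conditions 1 and 2 and have rank at most $k$, with $k$ fixed. Suppose that $f$ is accessible only through its evaluation oracle on $\mathbb R^n_+$. Given a rational $\theta\in(0,1]$, one can deterministically find $x\in P$ with*

$$f(x)\le(1+\epsilon)\min_{x'\in P}f(x'+\theta\mathbf 1),$$

*in time polynomial in the input size, the size of $\theta$, and $1/\epsilon$. If all points of $P$ are strictly positive, this gives an FPTAS.*

It matters that the oracle accepts all non-negative vectors. With queries restricted to $\{0,1\}^n$, monotone functions of rank two already give an approximation lower bound of $\Omega(\sqrt{n/\log n})$ (Svitkina and Fleischer 2011).

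The algorithm does not recover $A$. In the spirit of the Myhill–Nerode construction, it tests whether one sparse vector can replace another in every context. It then links the valid replacements into a network.

*Proof.* If $f(\mathbf 1)=0$, then $f$ vanishes identically. Otherwise, put $\phi(x)=\ln f(x+\theta\mathbf 1)$. Since $f(x+\theta\mathbf 1)\ge\theta^c2^{-L}$, we can evaluate $\phi$ to any accuracy. In this proof let $\eta=1/\lceil60cn^2/\epsilon\rceil$, $M=2^L$ and $R=nM$. By (3),

$$0\le u\le x\le(1+\eta)u+\eta\theta\mathbf 1\quad\Longrightarrow\quad0\le\phi(x)-\phi(u)\le c\eta. \tag{7}$$

*Sparse representatives.* Define

$$\Gamma=\{\theta((1+\eta)^i-1):i=0,1,\dots\}\cap[0,R],\qquad\Delta=\{v\ge0:\|v\|_1\le R\}.$$

For $t\in[0,R]$, let $t^\flat$ be the largest element of $\Gamma$ that is at most $t$. Then $t\le(1+\eta)t^\flat+\eta\theta$. We apply $\flat$ to vectors coordinatewise. Let $Z$ be the set of vectors in $\Gamma^n\cap\Delta$ with at most $k+1$ non-zero coordinates. Both $\Gamma$ and $Z$ have polynomial size.

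For $v\in\Delta$, the system $A\tilde v=Av$, $\mathbf 1^T\tilde v=\mathbf 1^Tv$, $\tilde v\ge0$ has a basic solution, with at most $k+1$ non-zero coordinates. Put $\psi(v)=\tilde v^\flat\in Z$. This map is used only in the analysis. We have $\|\psi(v)\|_1\le\|v\|_1$. Since $\phi(w+\tau v)=\phi(w+\tau\tilde v)$, (7) gives

$$0\le\phi(w+\tau v)-\phi(w+\tau\psi(v))\le c\eta\qquad(w\ge0,\ 0\le\tau\le1). \tag{8}$$

*Testing a replacement.* For $u,v\in\Delta$, define

$$D(u,v)=\sup\{\,|\phi(w+\tau u)-\phi(w+\tau v)|:w\in\Delta,\ 0\le\tau\le1\,\}.$$

By (8), $D(v,\psi(v))\le c\eta$.

In the definition of $D$, replacing $w$ by $\psi(w)$ lowers each of the two terms by an amount in $[0,c\eta]$, again by (8). Replacing $\tau$ by $(\tau R)^\flat/R$ does the same by (7), because the coordinates of $u$ and $v$ are at most $R$. Hence the maximum over $w\in Z$ and $\tau\in\Gamma/R$ is within $2c\eta$ of $D(u,v)$. So polynomially many evaluations give an estimate $\tilde D(u,v)$ with error at most $3c\eta$.

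*The network.* The nodes are the pairs $(j,z)$ with $0\le j\le n$, $z\in Z$ and $\|z\|_1\le jM$. For each $t\in\Gamma\cap[0,M]$, there is an arc labeled $t$ from $(j-1,z)$ to $(j,z')$ if $\tilde D(z+te_j,z')\le4c\eta$. Every arc thus satisfies

$$D(z+te_j,z')\le7c\eta. \tag{9}$$

A path from $(0,0)$ to $(n,z)$ has a label vector $(t_1,\dots,t_n)$. Let $Q_z$ be the convex hull of these vectors. It is a linear image of the polytope of unit flows from $(0,0)$ to $(n,z)$, so it has a linear description of polynomial size with auxiliary variables.

The arc labeled $t$ from $(j-1,z)$ to $(j,\psi(z+te_j))$ is always present. Consequently, for every $x\in[0,M]^n$, the vector $x^\flat$ lies in some $Q_z$.

*The function is nearly constant on each $Q_z$.* We claim that

$$|\phi(u)-\phi(z)|\le7c\eta\,n(n+1)\qquad\text{for all }u\in Q_z. \tag{10}$$

By Carathéodory's theorem, $u=\sum_{p=0}^n\lambda_pt^p$ is a convex combination of the label vectors of $n+1$ paths. Suppose that path $p$ visits the nodes $(j,z_j^p)$, and put

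$$v_j^p=z_j^p+\sum_{i>j}t_i^pe_i.$$

Then $v_j^p\in\Delta$, $v_0^p=t^p$ and $v_n^p=z$.

Start from $\sum_p\lambda_pv_0^p=u$, and advance one path by one layer at a time until the sum is $\sum_p\lambda_pv_n^p=z$. Each step replaces a summand $\lambda_p(z_{j-1}^p+t_j^pe_j)$ by $\lambda_pz_j^p$. The rest of the sum is non-negative and has $\ell_1$-norm at most $R$, so it lies in $\Delta$. By (9), the step changes $\phi$ by at most $7c\eta$. There are $n(n+1)$ steps, which proves (10).

*Optimization.* For each $z\in Z$, use linear programming to find, if possible, points $x\in P$ and $u\in Q_z$ with

$$u\le x\le(1+\eta)u+\eta\theta\mathbf 1.$$

Let $x^*$ minimize $\phi$ over $P$, and choose $z$ with $(x^*)^\flat\in Q_z$. For this $z$ the system is feasible. By (7) and (10), any solution satisfies

$$\phi(x)\le\phi(u)+c\eta\le\phi((x^*)^\flat)+14c\eta\,n(n+1)+c\eta\le\phi(x^*)+29cn^2\eta.$$

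Return a candidate whose value of $\phi$ is within $c\eta$ of the best. The total error is at most $30cn^2\eta\le\epsilon/2\le\ln(1+\epsilon)$. Since $f(x)\le f(x+\theta\mathbf 1)$, the first assertion follows.

If $P$ is strictly positive, then all its coordinates are at least $2^{-L}$. Taking $\theta=\epsilon2^{-L}$ gives the ratio $(1+\epsilon)^{c+1}$ by (3), and we rescale $\epsilon$. $\square$

## 6 Hardness of Approximation with Many Non-Convex Directions

Let $\mathcal C$ be a class of symmetric rational matrices with non-negative entries. In the problem QP($\mathcal C$), we are given $C\in\mathcal C$ and a non-empty polytope $P\subseteq\mathbb R^n_+$, described by explicit inequalities, and we minimize $x^TCx$ over $P$.

The hypothesis FPT $\ne$ W[1] says that no algorithm decides whether a graph on $\nu$ vertices has a clique of size $r$ in time $F(r)\,\nu^{O(1)}$, for any computable $F$ (Downey and Fellows 1999).

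**Theorem 6.1** *Assume FPT $\ne$ W[1], and let $\mathcal C$ be recursively enumerable. Then QP($\mathcal C$) has an FPTAS if and only if the number of negative eigenvalues is bounded over $\mathcal C$.*

*Proof.* Sufficiency is Corollary 4.1. Suppose that the number is unbounded and that an FPTAS exists. Let $G$ be a graph on $\{1,\dots,\nu\}$, and let $2\le r\le\nu$. We decide whether $G$ has a clique of size $r$.

*Choosing the matrix.* Enumerate $\mathcal C$ until a matrix $C$ with at least $2r+1$ negative eigenvalues appears. Write $q(x)=x^TCx$, and note that $q(\mathbf 1)>0$. Rational diagonalization gives a rational subspace of dimension $2r+1$ on which $q$ is negative definite. Intersect it with $\{h:\mathbf 1^TCh=0\}$, orthogonalize with respect to $C$, and scale. This yields rational vectors $h_1,\dots,h_{2r}$ with

$$\mathbf 1^TCh_l=0,\qquad h_l^TCh_{l'}=0\ \ (l\ne l'),\qquad q(h_l)=-\gamma_l<0,\qquad\|h_l\|_\infty\le\frac1{2r}.$$

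Put $\gamma=\min_l\gamma_l$. Everything so far is computed from $r$ alone.

*Encoding the graph.* This step adapts the construction of Knauer, König, and Werner (2013). To each vertex $v$, assign the rational unit vector $\omega_v=(1-v^2,\,2v)/(1+v^2)$. For $u\ne v$,

$$1-\omega_u^T\omega_v=\frac{2(u-v)^2}{(1+u^2)(1+v^2)}\ge\sigma:=\frac1{2\nu^4}.$$

Let $T\subseteq\mathbb R^{2r}$ consist of all $t=(t_1,\dots,t_r)$ with $t_i\in\operatorname{conv}\{0,\omega_1,\dots,\omega_\nu\}$ and

$$\omega_u^Tt_i+\omega_v^Tt_j\le2-\sigma\quad\text{whenever }i\ne j\text{ and }u,v\text{ are equal or non-adjacent}. \tag{11}$$

This polytope contains $0$. If $v_1,\dots,v_r$ is a clique, then $t=(\omega_{v_1},\dots,\omega_{v_r})$ satisfies (11), because in each constraint one of the two terms is at most $1-\sigma$. This point has $\|t\|_2^2=r$.

Conversely, suppose that $t\in T$ and $\|t\|_2^2>r-\sigma$. Since all $\|t_i\|_2\le1$, each $t_i$ is non-zero, and $\|t_i\|_2^2+\|t_j\|_2^2>2-\sigma$ for $i\ne j$. As $t_i$ is a convex combination of $0$ and the $\omega_v$, some vertex $v_i$ satisfies $\omega_{v_i}^Tt_i\ge\|t_i\|_2^2$. By (11), the vertices $v_i$ are distinct and pairwise adjacent. So if there is no clique of size $r$, then $\|t\|_2^2\le r-\sigma$ on $T$.

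*Embedding into the orthant.* By bisection, find rationals $\beta_l\in(0,1]$ with

$$\Big(1-\frac\sigma{2r}\Big)\gamma\le\beta_l^2\gamma_l\le\gamma.$$

Write $\xi_1,\dots,\xi_{2r}$ for the scalar coordinates of $t$. Put

$$x(t)=\mathbf 1+\sum_l\xi_l\beta_lh_l,\qquad P=x(T).$$

Since $|\xi_l|\le1$, the polytope $P$ lies in the non-negative orthant. The map $x(\cdot)$ is affine and injective, so linear algebra gives an inequality description of $P$. Moreover,

$$q(x(t))=q(\mathbf 1)-\sum_l\beta_l^2\gamma_l\,\xi_l^2.$$

If $G$ has a clique of size $r$, then $\min_Pq\le q(\mathbf 1)-\gamma r+\gamma\sigma/2$. Otherwise, $\min_Pq\ge q(\mathbf 1)-\gamma r+\gamma\sigma$. In both cases $\min_Pq\le q(\mathbf 1)$. The FPTAS with $\epsilon=\gamma\sigma/(4q(\mathbf 1))$ therefore has additive error at most $\gamma\sigma/4$, and it distinguishes the two cases.

The construction time, the instance size and $1/\epsilon$ are all bounded by $F(r)\,\nu^{O(1)}$ for a computable $F$. Hence FPT = W[1], a contradiction. $\square$

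Low rank is thus not necessary for quadratic forms. For multilinear forms it is. A *$d$-linear form* is a polynomial in $d$ disjoint blocks of variables that is linear in each block. The polytope may couple the blocks.

**Corollary 6.2** *Assume FPT $\ne$ W[1] and fix $d\ge2$. Let $\mathcal F$ be a recursively enumerable class of $d$-linear forms with non-negative rational coefficients. Problem (1) with $f\in\mathcal F$ has an FPTAS if and only if the rank, in the sense of Definition 1.1, is bounded over $\mathcal F$.*

*Proof.* The rank of a polynomial $f$ is the codimension of $V=\{v:v^T\nabla f\equiv0\}$. This rational subspace can be computed by linear algebra, so Theorem 3.3 gives sufficiency.

For necessity, let $s$ be the largest rank of the Hessian of $f$ at any point. Minors are polynomials, so this rank is attained at a strictly positive rational point $p$, and throughout a neighborhood of it. Let $E$ be an $s$-dimensional affine subspace through $p$ that is complementary to the kernel of the Hessian at $p$.

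By the constant rank theorem, every value that $\nabla f$ takes near $p$ is also taken on $E$. So if $v^T\nabla f$ vanishes on $E$, it vanishes near $p$, and hence everywhere. The linear map $v\mapsto(v^T\nabla f)|_E$ therefore has kernel $V$. Its values are polynomials of degree at most $d-1$ in $s$ variables, so $f$ has rank at most $\binom{s+d-1}{d-1}$.

If the rank is unbounded over $\mathcal F$, then so is $s$. The diagonal blocks of the Hessian are zero, so at $p$ some off-diagonal block $B$ has rank at least $s/d^2$. Fixing the other $d-2$ blocks of variables at their values in $p$ leaves the non-negative form $x^TBy$, which has $\operatorname{rank}(B)$ negative eigenvalues. We can now run the proof of Theorem 6.1, enumerating forms $f$, points $p$ and pairs of blocks, and adding to $P$ the equations that fix the other blocks. $\square$

Finally, the exponent in Theorem 3.3 must grow linearly with $k$, even for very weak approximations and small coefficients.

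**Theorem 6.3** *Assume the Exponential Time Hypothesis. No algorithm approximates problem (5) to within any finite factor in time $F(k)\,|I|^{o(k)}$, where $k$ is the rank of $C$, $|I|$ is the input size and $F$ is computable. This holds even for polynomially bounded integer data.*

*Proof.* Given a graph on $\nu\ge2$ vertices, introduce variables $x_{iv}\ge0$ for $1\le i\le r$ and $1\le v\le\nu$. Require $\sum_vx_{iv}=1$ for each $i$. Also require $x_{iu}+x_{jv}\le1$ whenever $i\ne j$ and $u,v$ are equal or non-adjacent. The point with all coordinates $1/\nu$ is feasible. Minimize

$$\sum_{i=1}^r\sum_{u,v}(u-v)^2x_{iu}x_{iv}.$$

The matrix is non-negative and has rank at most $3r$. The value is zero exactly when each block of variables is a unit vector, and this is feasible exactly when the graph has a clique of size $r$. Any finite approximation factor detects a zero optimum. Under the hypothesis, no algorithm decides the clique problem in time $F(r)\,\nu^{o(r)}$ (Chen et al. 2006). $\square$

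Our converse results cover quadratic and multilinear forms. We do not know the corresponding criterion for general polynomials with non-negative coefficients, even in degree three.

## References

Awerbuch, B. and R. Kleinberg (2008). Online linear optimization and adaptive routing. *Journal of Computer and System Sciences 74*, 97–114.

Barahona, F. and W. R. Pulleyblank (1987). Exact arborescences, matchings and cycles. *Discrete Applied Mathematics 16*, 91–99.

Brown, A., A. Laddha, and M. Singh (2024). Fast algorithms for maximizing the minimum eigenvalue in fixed dimension. *Operations Research Letters 57*.

Chen, J., X. Huang, I. A. Kanj, and G. Xia (2006). Strong computational lower bounds via parameterized complexity. *Journal of Computer and System Sciences 72*, 1346–1367.

Cohen, A., I. Daubechies, R. DeVore, G. Kerkyacharian, and D. Picard (2012). Capturing ridge functions in high dimensions from point queries. *Constructive Approximation 35*, 225–243.

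Ćustić, A., V. Sokol, A. P. Punnen, and B. Bhattacharya (2017). The bilinear assignment problem: Complexity and polynomially solvable special cases. *Mathematical Programming 166*, 185–205.

Del Pia, A. (2023). An approximation algorithm for indefinite mixed integer quadratic programming. *Mathematical Programming 201*, 263–293.

Del Pia, A. (2025). Convex quadratic sets and the complexity of mixed integer convex quadratic programming. *SIAM Journal on Optimization 35*.

Del Pia, A. (2026). Rational Jacobi rotations and the complexity of approximating mixed integer quadratic programming. arXiv:2607.29386.

Diakonikolas, I., D. M. Kane, V. Kontonis, C. Tzamos, and N. Zarifis (2024). Agnostically learning multi-index models with queries. arXiv:2312.16616.

Downey, R. G. and M. R. Fellows (1999). *Parameterized Complexity*. New York: Springer.

Elbassioni, K. and T. T. Nguyen (2014). Approximation schemes for binary quadratic programming problems with low cp-rank decompositions. arXiv:1411.5050.

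Fornasier, M., K. Schnass, and J. Vybíral (2012). Learning functions of few arbitrary linear parameters in high dimensions. *Foundations of Computational Mathematics 12*, 229–262.

Goyal, V. and R. Ravi (2013). An FPTAS for minimizing a class of low-rank quasi-concave functions over a convex set. *Operations Research Letters 41*, 191–196.

Grohe, M. (2007). The complexity of homomorphism and constraint satisfaction problems seen from the other side. *Journal of the ACM 54*(1).

Grötschel, M., L. Lovász, and A. Schrijver (1988). *Geometric Algorithms and Combinatorial Optimization*. Berlin: Springer.

Hildebrand, R., R. Weismantel, and K. Zemmer (2016). An FPTAS for minimizing indefinite quadratic forms over integers in polyhedra. In *Proceedings of SODA 2016*. arXiv:1507.00969.

Kannan, R. and T. Theobald (2010). Games of fixed rank: A hierarchy of bimatrix games. *Economic Theory 42*, 157–173.

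Kelner, J. A. and E. Nikolova (2007). On the hardness and smoothed complexity of quasi-concave minimization. In *Proceedings of FOCS 2007*, pp. 472–482.

Kern, W. and G. J. Woeginger (2007). Quadratic programming and combinatorial minimum weight product problems. *Mathematical Programming 110*, 641–649.

Knauer, C., S. König, and D. Werner (2013). Fixed parameter complexity and approximability of norm maximization. arXiv:1307.6414.

Konno, H., P. T. Thach, and H. Tuy (1997). *Optimization on Low Rank Nonconvex Structures*. Dordrecht: Kluwer.

Lendl, S., A. Ćustić, and A. P. Punnen (2019). Combinatorial optimization with interaction costs: Complexity and solvable cases. *Discrete Optimization 33*, 101–117.

Matsui, T. (1996). NP-hardness of linear multiplicative programming and related problems. *Journal of Global Optimization 9*, 113–119.

Micchelli, C. A. (1986). Interpolation of scattered data: Distance matrices and conditionally positive definite functions. *Constructive Approximation 2*, 11–22.

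Mittal, S. and A. S. Schulz (2013). An FPTAS for optimizing a class of low-rank functions over a polytope. *Mathematical Programming 141*, 103–120.

Mulmuley, K., U. V. Vazirani, and V. V. Vazirani (1987). Matching is as easy as matrix inversion. *Combinatorica 7*, 105–113.

Papadimitriou, C. H. and M. Yannakakis (2000). On the approximability of trade-offs and optimal access of web sources. In *Proceedings of FOCS 2000*, pp. 86–92.

Pardalos, P. M. and S. A. Vavasis (1991). Quadratic programming with one negative eigenvalue is NP-hard. *Journal of Global Optimization 1*, 15–22.

Svitkina, Z. and L. Fleischer (2011). Submodular approximation: Sampling-based algorithms and lower bounds. *SIAM Journal on Computing 40*, 1715–1737.

Vavasis, S. A. (1992). Approximation algorithms for indefinite quadratic programming. *Mathematical Programming 57*, 279–311.

Wendland, H. (2005). *Scattered Data Approximation*. Cambridge: Cambridge University Press.
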